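# The exact order of the efficiency loss in equivariant combinations of subsample quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a quantile be estimated by combining the sample quantiles of a fixed number of possibly overlapping subsamples, using a rule that is equivariant under non-decreasing transformations. Knight and Bassett showed that the limiting distribution is governed by $W+V$, where the normal variable $W$ comes from the full sample quantile and $V$ is an independent error. We determine how small $V$ can be when the subsamples have total length at most $\ell n$, $\ell\ge1$, and each contains at most a fraction $\lambda\le 1/2$ of the $n$ observations. With $\mathrm{Var}(W)=1$, the infimum of $E(V^2)$ lies between $1/(54\ell^2)$ and $C/\ell^2$, where $C$ is an absolute constant. By contrast, if the subsample fractions tend to zero and each observation is used a bounded number of times, medians and other weighted order statistics cannot do better than $(\pi/2-1)/\ell$, a value attained for integer $\ell$. The upper bound $C/\ell^2$ is an existence result and uses subsamples of unequal sizes.

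## 1 Introduction

Let $X_1,\cdots,X_n$ be a random sample from a distribution function $F$, and fix $0<\alpha<1$. Split the sample into $d$ blocks with limiting proportions $\mu_1,\cdots,\mu_d>0$. Form $k$ subsamples, the $j$-th being the union of the blocks in a non-empty set $A_j\subset\{1,\cdots,d\}$. We call this arrangement a *design*; it stays fixed as $n\to\infty$.

Subsample $j$ contains a fraction $\lambda_j=\sum_{i\in A_j}\mu_i$ of the data. The *load* of the design is $\sum_j\lambda_j$, the average number of times an observation is used. The *mesh* is $\max_j\lambda_j$, and the *multiplicity* is the largest number of subsamples sharing a block. Thus the load measures the work needed to compute the subsample quantiles, and the mesh measures the storage needed for one of them.

If subsample $j$ has length $n_j$, let $\widehat q_n^{(j)}(\alpha)$ be its order statistic of rank $\lceil\alpha n_j\rceil$. We study

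$$\widetilde q_n(\alpha)=g\left(\widehat q_n^{(1)}(\alpha),\cdots,\widehat q_n^{(k)}(\alpha)\right),$$

where $g(\phi(x_1),\cdots,\phi(x_k))=\phi(g(x_1,\cdots,x_k))$ for every non-decreasing $\phi$. Such a function $g$ will be called a *rule*. This is the equivariance condition in Theorem 4 of Knight and Bassett (n.d.). That theorem, stated for disjoint subsamples and noted to hold for balanced overlapping ones, describes the limit in terms of a sum $W+V$ of independent variables. In our normalization $W\sim\mathcal N(0,1)$ and, uniformly in $x$ and $F$,

$$\Pr[\widetilde q_n(\alpha)\le x]=\Pr\left[W+V\le\frac{\sqrt n\,(F(x)-\alpha)}{\sqrt{\alpha(1-\alpha)}}\right]+o(1). \tag{1}$$

The sample quantile has $V=0$. If $F$ has a positive derivative at its $\alpha$ quantile, the second moment of the limiting distribution of $\widetilde q_n(\alpha)$ is $1+E(V^2)$ times that for the sample quantile. Averages of subsample quantiles can avoid this loss in the regular case, but they do not satisfy a distribution-free formula such as (1).

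Knight and Bassett give no bounds on the size of $V$. Define $e(\ell,\lambda)$ to be the infimum of $E(V^2)$ over all rules and all designs with load at most $\ell$ and mesh at most $\lambda$. We will prove that, for an absolute constant $C$,

$$\frac1{54\,\ell^2}\le e(\ell,\lambda)\le\frac C{\ell^2}\qquad\text{for all }\ell\ge1\text{ and }0<\lambda\le\tfrac12. \tag{2}$$

Some restriction on the mesh is needed, since the whole sample could otherwise serve as a subsample.

Earlier work has concentrated on medians. The median of many disjoint subsample medians has efficiency $2/\pi$; for this estimator and its iterates, see Tukey (1978), Rousseeuw and Bassett (1990) and Labo (2024). Knight and Bassett find no loss for the bragged quantile of Bühlmann (2003), which uses all bootstrap samples. Closest to our problem is Minsker (2023, Remark 1(c)), who observes that the median of randomly chosen overlapping subsample means becomes efficient when the load tends to infinity. This rests on the theory of incomplete U-statistics (Blom, 1976), in which the excess variance has order $1/\ell$. Kulikov and Podolskii (2016) prove a related result on majorities of small majorities; they also give constructions with several thresholds per block, which are not available to us because every subsample reports the same quantile. Theorem 2 below shows that the order $1/\ell$ is a barrier for all weighted order statistics of small subsamples with bounded multiplicity.

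The exponent in (2) has an analogue in oversampled quantization, where consistent reconstruction can improve the mean square error from order $1/r$ to order $1/r^2$ in the redundancy $r$ (Goyal, Vetterli and Thao, 1998). We borrow the idea of seeking a reconstruction that agrees with the observed signs. Those results do not give (2), since here the dimension is unrestricted, all signs refer to one threshold, and the reconstruction must be monotone in the signs.

We prove the lower bound in section 2 and treat weighted order statistics in section 3. Section 4 describes the construction for the upper bound, whose variance is estimated in section 5.

## 2 Combining subsample quantiles; a lower bound

We first recall the form of a rule, which is familiar from the theory of stack filters (Wendt, Coyle and Gallagher, 1986). Taking $\phi$ to be an indicator gives

$$\mathbf 1[g(x)>t]=\beta(\mathbf 1[x_1>t],\cdots,\mathbf 1[x_k>t]) \tag{3}$$

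for a non-constant function $\beta:\{0,1\}^k\to\{0,1\}$. This function is non-decreasing: for $\varepsilon\le\varepsilon'$, apply (3) to $x=\varepsilon+\varepsilon'$ with $t=3/2$ and $t=1/2$. Hence

$$g(x)=\max_{\varepsilon:\,\beta(\varepsilon)=1}\ \min_{j:\,\varepsilon_j=1}x_j .$$

Conversely, each non-constant non-decreasing $\beta$ defines a rule. In particular, $g$ is Lipschitz and always equals one of its arguments.

Let $Z_1,\cdots,Z_d$ be independent $\mathcal N(0,1)$ variables and set

$$W=\sum_{i=1}^d\mu_i^{1/2}Z_i,\qquad W_j=\frac1{\lambda_j}\sum_{i\in A_j}\mu_i^{1/2}Z_i,\qquad D_j=W_j-W.$$

The vector $(D_1,\cdots,D_k)$ is independent of $W$, and

$$g(W_1,\cdots,W_k)=W+V,\qquad V=g(D_1,\cdots,D_k).$$

For uniform observations, the representation of Bahadur (1966) shows that the variables $\sqrt n(\widehat q_n^{(j)}(\alpha)-\alpha)/\sqrt{\alpha(1-\alpha)}$ converge jointly to the $W_j$. Maxima and minima commute with $F^{-1}$, and $W+V$ has a continuous distribution. This gives (1) for every design.

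THEOREM 1. Suppose that a design has load at most $\ell$, where $\ell\ge1$, and mesh at most $1/2$. Then for every rule and every interval $I$,

$$\Pr(V\in I)\le\tfrac32\,(\ell\,|I|)^{2/3}.$$

Consequently $\mathrm{Var}(V)\ge1/(54\ell^2)$.

Proof. We use the following consequence of Gaussian integration by parts (Nualart, 2006, Proposition 1.3.1). If $\varphi$ and $\xi=(\xi_1,\cdots,\xi_d)$ are Lipschitz functions of $Z$, then

$$E\langle\nabla\varphi,\xi\rangle\le(E\varphi^2)^{1/2}\Big(E|\xi|^2+\sum_iE|\nabla\xi_i|^2\Big)^{1/2}. \tag{4}$$

Let $h=|I|$ and $z=\ell h$. We may assume that $0<z\le1$. Put $\eta=z^{2/3}/\ell\ge h$ and

$$\tau_j=\left(1-\frac{\mathrm{dist}(D_j,I)}{\eta s_j}\right)_+,\qquad\text{where } s_j^2=\mathrm{Var}(D_j)=|\nabla D_j|^2=\lambda_j^{-1}-1\ge1.$$

The standard normal density is at most $0.4$, so

$$E\tau_j\le0.4(h+\eta)\le0.8\,\eta,\qquad E|\nabla\tau_j|^2\le0.8/\eta .$$

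Define $\chi_i=\max\{\tau_j:i\in A_j\}$, an empty maximum being zero. Let $\xi_i=\mu_i^{1/2}\chi_i$ and $\bar\chi=\sum_i\mu_i\chi_i$. Almost everywhere, $|\nabla\chi_i|^2\le\sum_{j:\,i\in A_j}|\nabla\tau_j|^2$. Since $\sum_j\sum_{i\in A_j}\mu_i\le\ell$, we obtain

$$E|\xi|^2\le E\bar\chi\le0.8\,z^{2/3},\qquad\sum_iE|\nabla\xi_i|^2\le0.8\,\ell^2z^{-2/3}.$$

For almost every $Z$ there is an index $j$ with $V=D_j$ and $\nabla V=\nabla D_j$. If also $V\in I$, then $\chi_i=1$ for all $i\in A_j$, and so $\langle\nabla V,\xi\rangle=1-\bar\chi$. Apply (4) to $\varphi=\psi(V)$, where $\psi'$ is the indicator of $I$ and $|\psi|\le h/2$. This gives

$$\Pr(V\in I)\le0.8\,z^{2/3}+\frac z{2\ell}\left(1.6\,\ell^2z^{-2/3}\right)^{1/2}\le\tfrac32z^{2/3}.$$

Finally, with $r_0^2=2/(27\ell^2)$,

$$\mathrm{Var}(V)\ge\int_0^{r_0}2r\left[1-(r/r_0)^{2/3}\right]dr=\frac{r_0^2}4=\frac1{54\ell^2}.\qquad\square$$

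EXAMPLE 1. At mesh $1/2$, the order $\ell^{-2}$ is easy to attain. For integer $\ell$, index $2^\ell$ equal blocks by $\{0,1\}^\ell$. Each coordinate splits the sample into two halves. Take the larger of the two half-sample quantiles for each split, and then the smallest of these $\ell$ numbers. The two halves of a split have opposite values of $D_j$, and different splits give independent $\mathcal N(0,1)$ values. Hence $V$ is the minimum of $\ell$ independent half-normal variables, and $E(V^2)\sim\pi/\ell^2$. The example depends on each subsample having its complement in the design, so it says nothing about smaller mesh. ◇

## 3 Some theory for weighted order statistics

The mesh of a design can be reduced by replication. Divide the sample into $M$ equal parts and apply the design within each part. This divides the mesh by $M$ and leaves the load and multiplicity unchanged. The following lemma converts a monotone approximation of $W$ into a rule for the replicated design.

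LEMMA 1. For a given design, let $H$ be a non-decreasing real function on $\{0,1\}^k$, evaluated at $(\mathbf 1[W_j>0])_{j\le k}$. Suppose that $E(H)=0$ and $\kappa=E(HW)>0$. For $M$ copies of the design, use the rule with

$$\beta(\varepsilon^{(1)},\cdots,\varepsilon^{(M)})=\mathbf 1\Big[\sum_{m=1}^MH(\varepsilon^{(m)})>0\Big].$$

Then $E(V^2)\to E(H^2)/\kappa^2-1$ as $M\to\infty$.

Proof. Since $H$ takes both signs, $\beta$ is non-constant. Let $H_\theta$ denote $H$ evaluated at $(\mathbf 1[W_j>\theta])_j$. Subtracting $\theta\mu_i^{1/2}$ from each $Z_i$ subtracts $\theta$ from each $W_j$. Therefore

$$E(H_\theta)=E\big(He^{-\theta W-\theta^2/2}\big)=-\kappa\theta+o(\theta).$$

Write $T_M$ for $W+V$ in the replicated design. By (3), $T_M>t$ exactly when a sum of $M$ independent copies of $H_{t/\sqrt M}$ is positive. The central limit theorem now gives $T_M\xrightarrow{d}\mathcal N(0,E(H^2)/\kappa^2)$.

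As $E(H_\theta)$ is monotone, $|E(H_\theta)|/|\theta|$ is bounded below for $0<|\theta|\le1$. Hoeffding's inequality then gives $\Pr(|T_M|>t)\le2e^{-ct^2}$ for $0<t\le\sqrt M$, with $c>0$ independent of $M$. Also $E(T_M^4)=O(M^3)$, because a rule equals one of its arguments. By the Cauchy–Schwarz inequality, $E(T_M^2;|T_M|>\sqrt M)\to0$. Thus $\{T_M^2\}$ is uniformly integrable, and the result follows from $E(T_M^2)=1+E(V^2)$. □

A *weighted order statistic* is a rule with $\beta(\varepsilon)=\mathbf 1[\sum_jw_j\varepsilon_j>\theta]$ for some $w_j\ge0$ and some $\theta$.

THEOREM 2. Consider sequences of designs with load at most $\ell$, bounded multiplicity, and mesh tending to zero.

(a) For every such sequence and every choice of weighted order statistics,

$$\liminf E(V^2)\ge\frac{\pi/2-1}{\ell}.$$

(b) If $\ell$ is a positive integer, there is such a sequence for which the (lower) median has $E(V^2)\to(\pi/2-1)/\ell$.

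Proof. (a) Let $\Delta$ bound the multiplicity. Finner's (1992) inequality states that $E\prod_jF_j\le\prod_j(EF_j^\Delta)^{1/\Delta}$ when each $F_j\ge0$ depends only on $(Z_i)_{i\in A_j}$. Take $F_j=e^{sf_j}$ with $f_j$ bounded and centred, and expand at $s=0$. This shows that $\mathrm{Var}(\sum f_j)\le\Delta\sum\mathrm{Var}(f_j)$.

Scale the weights so that $\sum w_j\lambda_j^{1/2}=\sqrt{2\pi}$. By the Cauchy–Schwarz inequality, $\omega^2=\sum w_j^2\ge2\pi/\ell$. Let $Y(t)=\sum w_j\mathbf 1[W_j>t]$. For fixed $t$, the difference $Y(t)-Y(0)$ has mean $-t+o(1)$ and variance at most $\Delta|t|\sum w_j^2\lambda_j^{1/2}$. Hence

$$Y(t)=Y(0)-t+o_p(\omega). \tag{5}$$

Finner's inequality and Hoeffding's lemma also show that the variables $(Y(0)-EY(0))/\omega$ are uniformly sub-Gaussian. Their squares are therefore uniformly integrable.

The correlations $\rho_{jj'}$ between the $W_j$ are non-negative, so $\arcsin\rho_{jj'}\ge\rho_{jj'}$. Treating the diagonal terms separately,

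$$\begin{aligned}\mathrm{Var}[Y(0)]&=\frac1{2\pi}\sum_{j,j'}w_jw_{j'}\arcsin\rho_{jj'}\\&\ge\frac1{2\pi}\mathrm{Var}\Big(\sum_jw_j\lambda_j^{1/2}W_j\Big)+\frac{\pi/2-1}{2\pi}\,\omega^2\ \ge\ 1+\frac{\pi/2-1}{2\pi}\,\omega^2.\end{aligned} \tag{6}$$

The last step holds because $\sum w_j\lambda_j^{1/2}W_j$ has covariance $\sqrt{2\pi}$ with $W$.

Put $T=W+V$. We may pass to a subsequence on which $E(T^2)$ converges to its lower limit, and assume that this limit is finite. Then $T$ is tight. By (3), $T>t$ exactly when $Y(t)>\theta$.

If $\omega\to\infty$ along a further subsequence, tightness and (5) give $(Y(0)-\theta)/\omega\to0$ in probability. This contradicts (6) and uniform integrability. So $\omega$ is bounded. Applying (5) on a fine finite grid of values of $t$, as in Ghosh (1971), yields $T=Y(0)-\theta+o_p(1)$. Along a weakly convergent subsequence, Fatou's lemma and uniform integrability give $\lim E(T^2)\ge\liminf\mathrm{Var}[Y(0)]$. Now use (6) and $\omega^2\ge2\pi/\ell$.

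(b) Index equal blocks by $\{1,\cdots,r\}^\ell$, and let the subsamples be the $k=\ell r^{\ell-1}$ lines parallel to the axes. The load and multiplicity are $\ell$. Each line meets $(\ell-1)r$ others, with correlation $1/r$. For $H=\sum_j\mathrm{sign}(W_j)$,

$$E(H^2)=k\left[1+\tfrac2\pi(\ell-1)\,r\arcsin(1/r)\right],\qquad\kappa^2=\tfrac2\pi k\ell .$$

Thus $E(H^2)/\kappa^2-1\to(\pi/2-1)/\ell$ as $r\to\infty$. The rule in Lemma 1 is the lower median, and it remains to let $M$ grow fast enough with $r$. □

## 4 Beyond medians: sparse comparisons of blocks

By Lemma 1, it suffices to find one design with load $O(L)$ and a monotone function of its signs that approximates $W$ with mean square error $O(L^{-2})$.

Our subsamples will be unions of two blocks. The signs of *all* pairwise sums of a set of numbers determine its signed-rank statistics, a connection used by Hodges and Lehmann (1963). We will approximate a signed-rank statistic using only a sparse random set of pairs. The blocks have widely varying sizes so that even an extreme block value can be compared with others of similar magnitude.

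From now on, $c$ and $C$ denote positive absolute constants that may change from line to line. The parameter $L$ exceeds a large absolute constant and stays fixed as the number of blocks $d$ tends to infinity.

**The design.** Let $\sigma_1^{-2},\cdots,\sigma_d^{-2}$ be $\chi^2_{12}$ variables and let $U_{ij}=U_{ji}$, $i<j$, be uniform on $(0,1)$. All are independent of each other and of $Z$. Set $\Sigma=\sum\sigma_i^2$ and $\mu_i=\sigma_i^2/\Sigma$. The subsamples are the edges of the graph $G$ in which $i$ and $j$ are adjacent when

$$U_{ij}\le\frac Ld\max(\sigma_i,\sigma_j)^9 .$$

The load is $\Lambda/\Sigma$, where $\Lambda$ is the sum of $\sigma_i^2+\sigma_j^2$ over the edges. Since $E(\sigma_1^{11})<\infty$,

$$E(\Lambda)\le CLd. \tag{7}$$

Write $x_i=\sigma_iZ_i$. Then $W=\Sigma^{-1/2}\sum x_i$, and the limiting variable for the subsample $\{i,j\}$ has the sign of $x_i+x_j$. Call the edge *low* if $x_i+x_j\le0$. Until the end of the proof of Theorem 3, probabilities include the randomness of the design.

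The $x_i$ are i.i.d. with density proportional to $(1+x^2)^{-13/2}$. Let $t(p)$ be the upper $p$ quantile of this density and let $w(p)=-t'(p)$. Up to absolute constant factors,

$$1+t(p)\asymp p^{-1/12},\qquad w(p)\asymp p^{-13/12}\qquad(0<p\le1/2). \tag{8}$$

Define uniform variables $u_i$ by $x_i=t(u_i)$, and put $v_i=1-u_i$ and $m_i=\min(u_i,v_i)$. Then $|x_i|=t(m_i)$, and an edge $\{i,j\}$ is low exactly when $v_j\le u_i$.

**The statistic.** For $L^{-3}\le p<1/2$, put $\delta=\delta(p)=p^{3/4}/L$. Note that

$$\delta/p\le L^{-1/4},\qquad1/\delta\le L^{13/4}\le(p/\delta)^{13}. \tag{9}$$

Let $G_p$ consist of the edges of $G$ with $U_{ij}\le1/(d\delta)$. A pair $(P,N)$ of sets of blocks, not necessarily disjoint, is *admissible* if every block joined to a member of $P$ by a low edge of $G_p$ belongs to $N$. Define

$$h_p=\max_{(P,N)\text{ admissible}}\left\{|P|-|N|-\tfrac12\big||P|+|N|-\lfloor2pd\rfloor\big|\right\},\qquad H_0=\int_{L^{-3}}^{1/2}h_p\,w(p)\,dp. \tag{10}$$

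These definitions make sense for any 0/1 labelling $\varepsilon$ of the edges, with 0 meaning low. Changing a 0 to a 1 can only remove constraints. Hence $H_0$ is non-decreasing, and so is

$$H(\varepsilon)=\tfrac12\left[H_0(\varepsilon)-H_0(\mathbf 1-\varepsilon)\right]. \tag{11}$$

Replacing $x$ by $-x$ almost surely changes the sign of $H$, so $H$ has mean zero given the design.

For every $s$, the pair $(\{i:u_i\le s\},\{i:v_i\le s\})$ is admissible. Let $\widehat p$ be the $\lfloor2pd\rfloor$-th smallest of the $m_i$, and let $(P^*,N^*)$ be the pair with $s=\widehat p$. Its value in (10) is

$$S_p=|P^*|-|N^*|,$$

the sum of the signs of the $\lfloor2pd\rfloor$ values $x_i$ of largest magnitude. The next lemma shows that an optimal pair rarely treats a block more favourably than $(P^*,N^*)$ does, except within a distance of order $\delta$ from the cut-off.

LEMMA 2. Fix $L$ sufficiently large and $L^{-3}\le p<1/2$. With probability tending to one as $d\to\infty$, every pair $(P,N)$ attaining the maximum in (10) satisfies

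$$\#\{i\in P:u_i>p+y\delta\}+\#\{i\notin N:v_i\le p-y\delta\}\le C\,d\,\delta\,y^{-15}\qquad\text{for all }y\ge1.$$

Proof. Adjacency refers to $G_p$ throughout.

*Step 1: an expansion inequality.* The variable $(1+x_j^2)/\sigma_j^2=\sigma_j^{-2}+Z_j^2$ is $\chi^2_{13}$ and is independent of $x_j$, because the length and direction of a standard normal vector are independent. Call $j$ an *anchor* if this variable is below its $0.99$ quantile. By (8), an anchor has $\sigma_j^9\ge c\,m_j^{-3/4}$. Thus, given all the $\sigma_i$ and $x_i$, an anchor with $m_j\le s$ is adjacent to each other block with probability at least $cLs^{-3/4}/d$, provided that $s\ge p$.

We claim that, with probability tending to one, the following holds for all $s\ge p$ and all intervals $I$ and $J$ with lengths in $[\delta,1]$ and $J\subset[0,\min(s,1)]$. Let $X$ be a set of $\xi d$ blocks with $u_i\in I$. If at most $\eta d$ blocks with $v_j\in J$ have a neighbour in $X$, where $\eta\le|J|$, then

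$$cLs^{-3/4}\,\xi\,(0.99|J|-\eta)\le\xi\log\frac{e|I|}\xi+\eta\log\frac{e|J|}\eta+o(1). \tag{12}$$

The same holds with $u$ and $v$ interchanged.

To prove this, condition on all the $\sigma_i$ and $x_i$. Let $\mathcal I$ be the set of blocks with $u_i\in I$, and $\mathcal J$ the set of anchors with $v_j\in J$. Let $\rho$ be the smallest edge probability for a pair meeting $\mathcal J$. The probability that some $a$ members of $\mathcal I$ have exactly $b$ neighbours in $\mathcal J$ is at most

$$\binom{|\mathcal I|}a\binom{|\mathcal J|}b\exp\left\{-\tfrac12\rho\,a\,(|\mathcal J|-b-1)_+\right\}.$$

There are $O(d^6)$ choices of $(\mathcal I,\mathcal J,a,b)$. So with probability tending to one, no choice for which this bound is below $d^{-7}$ occurs. By the Glivenko–Cantelli theorem, $|\mathcal I|\le d|I|+o(d)$ and $|\mathcal J|=0.99\,d|J|+o(d)$ uniformly. Taking logarithms gives (12), since $\binom mb\le(em/b)^b$ and $\eta\log(e|J|/\eta)$ increases on $[0,|J|]$.

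Note that the first two terms on the right of (12) are at most $|I|$ and $|J|$. The rest of the proof is deterministic. We omit uniform $o(1)$ terms, which are harmless because $L$ and $p$ are fixed.

*Step 2: consequences of optimality.* Let $p_+=|P|/d$, $p_-=|N|/d$ and

$$a(s)=\#\{i\in P:u_i>s\}/d,\qquad b(s)=\#\{i\notin N:v_i\le s\}/d .$$

Since $S_p=o(d)$, comparison with $(P^*,N^*)$ gives

$$p_+-p_-\ge\tfrac12|p_++p_--2p|. \tag{13}$$

Componentwise intersections and unions of admissible pairs are admissible. Compare $(P,N)$ with its intersection and its union with $(\{u_i\le s\},\{v_i\le s\})$. The penalty in (10) changes by at most $1/2$ per insertion or deletion, so

$$\#\{i\in N:v_i>s\}\le3d\,a(s),\qquad\#\{i\notin P:u_i\le s\}\le3d\,b(s). \tag{14}$$

By (13), $p_+\ge2p/3$. Suppose that $p_-<0.96p_+$. Let $X$ consist of the one per cent of $P$ with the largest $u_i$. Its members have $u_i>0.98p_+$, so its neighbours with $v_j\in J=[0,0.98p_+]$ lie in $N$. Apply (12) with $I=[0,1]$, $s=2p_+$ and $\eta=0.96p_+$. The result is $Lp_+^{1/4}\le C\log L$, which is false for large $L$ because $p\ge L^{-3}$. Hence $p_-\ge0.96p_+$, and (13) yields

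$$|p_+-p|\le0.07p,\qquad|p_--p|\le0.07p. \tag{15}$$

*Step 3: two transition points.* From here on we use (12) with $s=2p$, so that its leading coefficient is $c/\delta$. Let $K$ be a large absolute constant, chosen in terms of this $c$ only. By (9), we may take $L$ so large that $K\delta\log(e/\delta)\le0.01p$.

The functions $a$ and $b$ have jumps of size $1/d$, so we can choose $s_1,s_2\in[0,1]$ with $a(s_1)=b(s_2)=K\delta$, up to rounding. Counting blocks gives

$$s_2-K\delta\le p_-\le p_+\le s_1+K\delta. \tag{16}$$

In particular, $s_1\ge0.9p$ and $s_2\le1.1p$.

Suppose that $s_1>1.2p$. Take $X=\{i\in P:u_i>s_1\}$, $I=[0,1]$ and $J=[0,1.2p]$. The neighbours of $X$ with $v_j\in J$ lie in $N$, so we may take $\eta=1.1p$. Then (12) gives $cKp\le3p$, contrary to the choice of $K$. Thus $s_1\le1.2p$.

Suppose next that $s_2<0.7p$. Take $X=\{j\notin N:v_j\le s_2\}$, $I=[0,1]$ and $J=[0.7p,1.2p]$. The neighbours of $X$ with $u_i\in J$ lie outside $P$. Their proportion is at most $1.2p-p_++a(1.2p)\le0.3p$. The interchanged form of (12) gives the same contradiction. Hence $s_1$ and $s_2$ both lie in $[0.7p,1.2p]$.

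*Step 4: decay beyond the transition points.* We show that

$$a(s_1+y\delta)+b(s_2-y\delta)\le C\delta y^{-15}\qquad(y\ge1). \tag{17}$$

Let $\bar r$ be the largest integer with $2^{\bar r}\delta\le p/2$. By (9), $1/\delta\le2^{13(\bar r+2)}$. Put $a_r=a(s_1+2^r\delta)/\delta$, so that $a_r\le K$. For $1\le r\le\bar r$, define

$$I_r=(s_1+2^r\delta,\ s_1+2^{r+1}\delta],\qquad J_r=(s_1+2^{r-1}\delta,\ s_1+2^r\delta],$$

except that $I_{\bar r}$ has right end-point 1. In all cases $|I_r|\le2^{Cr}\delta$.

Let $X_r=\{i\in P:u_i\in I_r\}$ have $\xi_r\delta d$ members. Its neighbours with $v_j\in J_r$ belong to $N$. By (14), there are at most $\eta_r\delta d$ of them, where $\eta_r=3a_{r-1}+2^{-200r}$.

Let $r\ge r_1$, where $r_1$ is a large constant depending only on $K$. If $\xi_r\ge2^{-200r}$, then (12) gives $c2^r\xi_r\le Cr(\xi_r+\eta_r)$. In either case, therefore,

$$\xi_r\le Cr2^{-r}a_{r-1}+C2^{-200r}.$$

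Now $a_r=\xi_r+\cdots+\xi_{\bar r}$ and the $a_r$ are non-increasing. Enlarging $r_1$ if necessary, we obtain

$$a_r\le2^{-201}a_{r-1}+C2^{-200r}\qquad(r_1\le r\le\bar r).$$

By induction, $a_r\le C2^{-200r}$ for all $0\le r\le\bar r$. This proves the bound on $a$ for $y\le2^{\bar r}$. For $2^{\bar r}<y\le1/\delta$, we have $a_{\bar r}\le C2^{-200\bar r}\le Cy^{-15}$. For larger $y$, $a(s_1+y\delta)=0$.

The argument for $b$ is the same. It uses the corresponding intervals to the left of $s_2$, the last one ending at 0, together with the interchanged form of (12) and the second inequality in (14).

*Step 5: the transition points are close to $p$.* By (17), there is a constant $y_0\ge1$ such that

$$X=\{i\in P:s_1<u_i\le s_1+y_0\delta\}\quad\text{and}\quad X'=\{j\notin N:s_2-y_0\delta<v_j\le s_2\}$$

each have at least $K\delta d/2$ members. Suppose that $\gamma=s_1-s_2\ge y_0\delta$, and let $J=(s_2,s_1]$. If $X$ had at most $0.9\gamma d$ neighbours with $v_j\in J$, then (12) would give $cK\gamma\le y_0\delta+\gamma\le2\gamma$, contrary to the choice of $K$. So $N$ contains at least $0.9\gamma d$ blocks with $v_j\in J$. Using $X'$ in the same way, at least $0.9\gamma d$ blocks with $u_i\in J$ lie outside $P$. Therefore

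$$s_2-K\delta+0.9\gamma\le p_-\le p_+\le s_2+0.1\gamma+K\delta,$$

which forces $\gamma\le3K\delta$.

In every case, then, $s_1-s_2\le C\delta$. By (16), the numbers $s_1,s_2,p_+,p_-$ are within $C\delta$ of each other. By (13), they are also within $C\delta$ of $p$. For $y$ above an absolute constant, the lemma now follows from (17). For smaller $y$, it follows because only $O(d\delta)$ blocks have $u_i$ or $v_i$ within $C\delta$ of $p$. □

## 5 The upper bound

Lemma 2 still allows a number of misplaced blocks proportional to $d$, whereas we need an error of order $\sqrt d/L$. The antisymmetrization in (11) removes the mean of the error. Its fluctuations will be controlled by changing one sign at a time.

THEOREM 3. There is an absolute constant $C$ with the following property. For each $\ell\ge1$, there is a sequence of designs with load at most $\ell$, bounded multiplicity and mesh tending to zero, together with rules for which

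$$\lim E(V^2)\le C/\ell^2 .$$

In particular, (2) holds.

Proof. The main task is to show that the statistic (11) satisfies

$$\limsup_{d\to\infty}\frac1dE\Big(H-\sum_ix_i\Big)^2\le\frac C{L^2}. \tag{18}$$

*Step 1: reduction to sign changes.* Let $r_i$ be the rank of $m_i$ in increasing order, and let $t_0=t(L^{-3})\asymp L^{1/4}$. Define the signed-rank statistic

$$S=\int_{L^{-3}}^{1/2}S_p\,w(p)\,dp=\sum_i\mathrm{sign}(x_i)\;t\!\left(\max\{L^{-3},r_i/(2d)\}\right).$$

Given the design and the $|x_i|$, the signs are independent and symmetric. Since $r_1/(2d)\to m_1$, dominated convergence gives

$$\frac1dE\Big(S-\sum_ix_i\Big)^2\to E(|x_1|-t_0)_+^2\le Ct_0^{-10}\le CL^{-5/2}. \tag{19}$$

Let $R=H_0-S$, and let $R^{(i)}$ be its value when $x_i$ is replaced by $-x_i$. Because $S$ is odd, $H-S=[R(x)-R(-x)]/2$. The conditional second moment of this odd part is at most the conditional variance of $R$. For independent symmetric signs, the inequality of Efron and Stein (1981) bounds that variance by the conditional mean of $\frac14\sum_i(R-R^{(i)})^2$. By symmetry,

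$$E(H-S)^2\le\frac12\sum_iE(R-R^{(i)})_+^2. \tag{20}$$

*Step 2: the effect of one sign change.* For each $p$, take the first optimal pair $(P,N)$ in some fixed ordering. Call $i$ *sensitive at level $p$* if there is a block $j$, equal to $i$ or adjacent to it in $G_p$, such that

$$j\in P\ \text{ and }\ \widehat p<u_i\le u_j,\qquad\text{or}\qquad j\notin N\ \text{ and }\ v_j\le v_i\le\widehat p. \tag{21}$$

We claim that changing the sign of $x_i$ decreases $h_p-S_p$ by at most 5, and does not decrease it at all unless $i$ is sensitive.

The pair $(P\setminus\{i\},N\cup\{i\})$ is admissible after the change, so $h_p$ decreases by at most 3. Since $S_p$ changes by at most 2, the first assertion follows.

Now suppose that $i$ is not sensitive. The change interchanges $u_i$ and $v_i$ and preserves $\widehat p$. In terms of the old values, an edge $\{i,j\}$ is low after the change exactly when $u_i\le u_j$, or equivalently $v_j\le v_i$. Modify $(P,N)$ at $i$ alone: put $i$ in $P$ exactly when $v_i\le\widehat p$, and in $N$ exactly when $u_i\le\widehat p$. A violated constraint would give one of the alternatives in (21). So the modified pair is admissible for the new signs.

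To evaluate it, make the modification in two stages. First give $i$ the membership it has in $(P^*,N^*)$. By (21) with $j=i$, this can only add $i$ to $P$ or remove it from $N$, and either operation increases the objective in (10). Then interchange the membership of $i$ in $P$ and in $N$. This preserves $|P|+|N|$, and changes $|P|-|N|$ by exactly the change in $S_p$. The claim follows.

*Step 3: integration over levels.* Let $\mathcal E_i\subset[0,t_0]$ be the set of values $t(p)$ for which $i$ is sensitive at level $p$. By Step 2, $(R-R^{(i)})_+\le5|\mathcal E_i|$, where $|\cdot|$ is Lebesgue measure. For any measurable set $\mathcal E$ and any point $z$,

$$|\mathcal E|^2\le4\int_{\mathcal E}|t-z|\,dt .$$

We apply this with $z_i=\min(|x_i|,t_0)$, for which

$$|t(p)-z_i|\le C\,w(p)\,\delta\,(1+|m_i-p|/\delta)^5 .$$

When $|m_i-p|\le p/2$, this bound follows from (8) and the mean value theorem. Otherwise $|m_i-p|/\delta\ge L^{1/4}/2$ by (9), and it follows from $w(p)\delta\ge c/L$ and $t_0\le CL^{1/4}$. Consequently

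$$\sum_i(R-R^{(i)})_+^2\le C\int_{L^{-3}}^{1/2}w(p)^2\,\delta(p)\,B_p\,dp,\qquad B_p=\sum_{i\text{ sensitive at }p}\left(1+\frac{|m_i-p|}{\delta}\right)^5. \tag{22}$$

*Step 4: counting sensitive blocks.* Fix $p$. With probability tending to one, the conclusion of Lemma 2 holds, $|\widehat p-p|\le\delta$, and at most $Cd\delta$ blocks have $u_j$ or $v_j$ within $\delta$ of $p$. We work on this event and treat the first alternative in (21). The second is identical with $v$ in place of $u$.

Put $y_j=2+|u_j-p|/\delta$. Let $\nu_j$ count the blocks $i$, equal or adjacent to $j$ in $G_p$, with $|u_i-p|\le y_j\delta$. Since $p<1/2$, we have $|m_i-p|\le|u_i-p|$. Also $\widehat p<u_i\le u_j$ implies $1+|u_i-p|/\delta\le y_j$. The contribution of the first alternative to $B_p$ is therefore at most

$$\sum_{j\in P,\;u_j>\widehat p}y_j^5\,\nu_j\ \le\ \sum_{j\in P,\;u_j>\widehat p}y_j^{14}+\sum_{j=1}^dy_j^{-4}\nu_j^2 .$$

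The first sum on the right is at most $Cd\delta$, by Lemma 2 applied to dyadic ranges of $y_j$.

For the second sum we take the unconditional expectation. Every edge of $G_p$ has $U_{ij}\le1/(d\delta)$. Given $u_j$, the count $\nu_j-1$ is thus dominated by a binomial variable with mean at most $2y_j$. So the second sum has expectation at most $Cd\,E(y_1^{-2})\le Cd\delta$.

On every outcome, $B_p/d\le(1+L^{13/4})^5$. It follows that $\limsup_dE(B_p)/d\le C\delta$, and that the upper limit may be taken inside the integral in (22). By (20) and (8),

$$\limsup_{d\to\infty}\frac1dE(H-S)^2\le C\int_{L^{-3}}^{1/2}w(p)^2\delta(p)^2\,dp\le\frac C{L^2}\int_0^{1/2}p^{-2/3}\,dp\le\frac C{L^2}.$$

Together with (19), this proves (18).

*Step 5: choosing the design.* We have $\Sigma/d\to E(\sigma_1^2)=1/10$. By (7), (18) and Markov's inequality, for large $d$ there is a realization of the $\sigma_i$ and $U_{ij}$ with load at most $C_1L$ and

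$$\epsilon^2=E\left[(\Sigma^{-1/2}H-W)^2\mid\sigma,U\right]\le C_2/L^2,$$

where $C_1$ and $C_2$ are absolute constants. Fix this realization, and take $L$ large enough that $\epsilon\le1/2$. The function $\widetilde H=\Sigma^{-1/2}H$ is non-decreasing with mean zero, and $\kappa=E(\widetilde HW)\ge1-\epsilon$. Moreover,

$$E(\widetilde H^2)-\kappa^2=\min_aE(\widetilde H-aW)^2\le\epsilon^2 .$$

Lemma 1 now gives replicated designs and rules with $\lim E(V^2)\le4C_2/L^2$. Their multiplicity is constant and their mesh tends to zero.

Taking $L=\ell/C_1$ proves the result for all $\ell$ above an absolute constant. For the remaining $\ell\ge1$, use Theorem 2(b) with load 1 and enlarge $C$. The lower bound in (2) is Theorem 1. □

## 6 Closing remarks

For a small target loss $E(V^2)\le\epsilon$ and mesh at most $1/2$, a load of order $\epsilon^{-1/2}$ is necessary. It is also sufficient, however small the subsample fractions are required to be. Weighted order statistics, in the setting of Theorem 2, need a load of order $\epsilon^{-1}$. The proofs use only the joint normal limit of the subsample statistics. They therefore apply equally to rules that combine subsample means from a distribution with finite positive variance.

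Three questions remain. We have not determined the best constant in (2). The design in Theorem 3 has unequal subsamples and uses its large blocks more often than its small ones, so $\ell$ bounds the average use of an observation but not the maximum; we do not know whether balanced designs of small mesh attain the order $\ell^{-2}$. Finally, the cost of evaluating the rule does not depend on $n$, but it involves the combinatorial maximum in (10), and it would be useful to have a simpler rule with the same order of loss.

## References

Bahadur, R.R. (1966) A note on quantiles in large samples. *Annals of Mathematical Statistics.* **37**, 577-580.

Blom, G. (1976) Some properties of incomplete U-statistics. *Biometrika.* **63**, 573-580.

Bühlmann, P. (2003) Bagging, subagging and bragging for improving some prediction algorithms. In *Recent Advances and Trends in Nonparametric Statistics* (M.G. Akritas and D.N. Politis, editors). Elsevier, 19-34.

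Efron, B. and Stein, C. (1981) The jackknife estimate of variance. *Annals of Statistics.* **9**, 586-596.

Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability.* **20**, 1893-1901.

Ghosh, J.K. (1971) A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics.* **42**, 1957-1961.

Goyal, V.K., Vetterli, M. and Thao, N.T. (1998) Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. *IEEE Transactions on Information Theory.* **44**, 16-31.

Hodges, J.L. and Lehmann, E.L. (1963) Estimates of location based on rank tests. *Annals of Mathematical Statistics.* **34**, 598-611.

Knight, K. and Bassett, G.W. (n.d.) Second order improvements of sample quantiles using subsamples. (manuscript)

Kulikov, A.S. and Podolskii, V.V. (2016) Computing majority by constant depth majority circuits with low fan-in gates. arXiv:1610.02686.

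Labo, P.T. (2024) The asymptotics of wide remedians. arXiv:2409.09528.

Minsker, S. (2023) Efficient median of means estimator. arXiv:2305.18681.

Nualart, D. (2006) *The Malliavin Calculus and Related Topics.* Second edition. Berlin: Springer.

Rousseeuw, P.J. and Bassett, G.W. (1990) The remedian: a robust averaging method for large data sets. *Journal of the American Statistical Association.* **85**, 97-104.

Tukey, J.W. (1978) The ninther: a technique for low-effort robust (resistant) location in large samples. In *Contributions to Survey Sampling and Applied Statistics* (H.A. David, editor). New York: Academic Press, 251-257.

Wendt, P.D., Coyle, E.J. and Gallagher, N.C. (1986) Stack filters. *IEEE Transactions on Acoustics, Speech, and Signal Processing.* **34**, 898-911.
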